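# An Exact Bursting Radius for Adaptive Tracking of Slowly Varying Tones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an adaptive controller tuned to a partially exciting reference stays tuned when the frequencies of that reference change slowly. We study the $d$-step-ahead gradient controller used in the event-triggered mode of a hybrid protocol. The plant is coprime, minimum phase, of known orders and undisturbed, and the reference consists of tones of small amplitude. We identify a radius $\rho^*$. If the parameter error is below it, every sufficiently slow reference keeps the tracking error small forever. If the error is above it, some arbitrarily slow and weak reference causes a burst of fixed size. The second statement is proved for at least two tones, at least three unexcited directions, and almost every plant with a pole. When the delay is at least four and there are at least nine unexcited directions, it holds for every plant with a pole whose last coefficients satisfy $a_n^2+b_m^2\ne1$.

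## I. Introduction

Control applications on a shared bus compete for time-triggered (TT) slots, which give a short delay but are scarce. Event-triggered (ET) transmission is cheaper and slower. A hybrid protocol therefore keeps an application in the ET mode while its tracking error is small. The savings depend on the error remaining small once the controller has been tuned.

Voit and Annaswamy [1] proposed an adaptive controller for such a protocol. Their reference is sufficiently rich of a constant order $p$, which may be less than the number $M$ of parameters. They argue that the regressor then stays in a fixed $p$-dimensional subspace and the parameter error becomes orthogonal to it, so that an estimate which worked once will work again. However, the order of richness fixes only the dimension of the subspace. Its position depends on the frequencies. We ask what happens to the hidden part of the parameter error when these frequencies move arbitrarily slowly, and whether their motion alone can force a switch to TT.

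Convergence to a subspace is classical for a fixed spectrum [2], and recent work on partial excitation also uses a fixed subspace [3]. The bursting mechanisms of [4]–[6] are driven by disturbances or modelling errors. Linear bounds are available for a modified estimator confined to a known convex set [7]. The worst decay rates of gradient estimators are studied in [8], with regressors that are not constrained by a feedback loop.

It is known in physics that a slowly moving projection transports vectors without changing their length [9], [10], and that generic connections have full holonomy [11]. We borrow this viewpoint. Genericity among all connections does not settle our question, because the subspaces here form a special family determined by the plant.

We determine when closed frequency paths can produce every rotation of the hidden error. For $M-p\ge9$ and delay at least four, with two or more tones, the answer is a necessary and sufficient condition on the Sylvester matrix of the plant. For $M-p\ge3$ all rotations occur for almost every plant with a pole. Whenever they all occur, the norm of the parameter error decides whether slow, weak references can cause a burst, and we identify the critical value.

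Section II formulates the problem and proves the result below the critical radius. Section III states and proves the main result, and Section IV summarizes.

## II. Problem Formulation

### A. The plant model

Let $x$ be the backward shift. The plant is
$$A(x)y(k)=x^dB(x)u(k),\tag{1}$$
with $A=1+a_1x+\dots+a_nx^n$, $B=b_0+\dots+b_mx^m$ and $d\ge1$. A polynomial is *stable* if it has no zero in $|x|\le1$.

**Assumption 1.** $A$ and $B$ are coprime, of degrees exactly $n$ and $m$, and $B$ is stable.

This assumption is in force throughout. Put $M=n+m+d$ and
$$\Phi(k)=[y(k),\dots,y(k-n+1),u(k),\dots,u(k-m-d+1)]^\top .$$
Identify $\theta\in\mathbb R^M$ with the polynomials $(\alpha,\beta)$ for which $\theta^\top\Phi=\alpha y+\beta u$. By coprimeness, plant trajectories have the form $u=A\xi$, $y=x^dB\xi$. Hence
$$\theta^\top\Phi(k)=S_\theta(x)\xi(k),\qquad S_\theta=x^dB\alpha+A\beta .\tag{2}$$
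The map $\theta\mapsto S_\theta$ is an isomorphism onto the polynomials of degree less than $M$. The parameter $\theta^*$ with $S_{\theta^*}=B$ gives the predictor $y(k+d)=\theta^{*\top}\Phi(k)$.

Let $\mathcal S$ be the Sylvester matrix whose rows are the coefficient vectors of $x^{d+i}B$ ($0\le i<n$) and $x^iA$ ($0\le i<m+d$), and let $G=\mathcal S^\top\mathcal S$. The Euclidean inner product of parameters becomes $\langle S,S'\rangle=S^\top G^{-1}S'$ on coefficient vectors. Let $JS=x^{M-1}S(1/x)$ reverse the coefficients. Then $J$ is an isometry exactly when $G$ is *centrosymmetric*, that is, $JGJ=G$.

### B. Baseline adaptive controller

The controller of [12], used in [1], chooses $u(k)$ from
$$\hat\theta(k)^\top\Phi(k)=r(k+d),\tag{3}$$
where $r$ is the reference. With $\tilde\theta=\theta^*-\hat\theta$, its update law reads
$$\tilde\theta(k)=\tilde\theta(k-1)-\frac{a(k)\Phi(k-d)\,\varepsilon(k)}{1+\|\Phi(k-d)\|^2},\qquad \varepsilon(k)=\tilde\theta(k-1)^\top\Phi(k-d).\tag{4}$$
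Here $a(k)=1$ unless this would make the coefficient $\hat\beta_0(k)$ of $u(k)$ zero. In that case $a(k)=\gamma$, a fixed number in $(0,2)\setminus\{1\}$. Thus $\hat\beta_0$ never vanishes, and $\|\tilde\theta\|$ never increases.

By (2), the loop and the tracking error $e=y-r$ satisfy
$$\chi_k\xi(k)=r(k+d),\qquad \chi_k=B-S_{\tilde\theta(k)},\qquad e(k+d)=S_{\tilde\theta(k)}\xi(k).\tag{5}$$
Note that $\chi_k(0)=\hat\beta_0(k)$.

### C. Persistent excitation with moving frequencies

Let $\mathcal W$ be a product of $\nu$ disjoint compact intervals of positive length in $(0,\pi)$. Put $p=2\nu$ and $N=M-p\ge1$. For $\omega\in\mathcal W$, the *unexcited subspace* is
$$E(\omega)=\{\theta:S_\theta(e^{-i\omega_j})=0,\ j=1,\dots,\nu\}.$$
It has dimension $N$. Write $\Pi(\omega)$ for its orthogonal projector and $\Omega(\omega)$ for its orthogonal complement.

*Parallel transport* along a path $\omega(s)$ is defined by $\theta(s)\in E(\omega(s))$ and $\theta'(s)\perp E(\omega(s))$. It preserves inner products. The transports around piecewise smooth closed paths in $\mathcal W$ based at $\omega^0$ form the *holonomy group* $\mathrm{Hol}$, a subgroup of $SO(E(\omega^0))\cong SO(N)$.

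**Definition 1.** A $(\mu,\delta)$*-reference* satisfies
$$\Big|r(k+d)-\mu\sum_j\cos\varphi_j(k)\Big|\le\delta,\qquad \varphi(k+1)=\varphi(k)+\omega(k),$$
where $\omega(k)\in\mathcal W$ and $\|\omega(k+1)-\omega(k)\|\le\delta$.

Put $x_j(k)=e^{-i\omega_j(k)}$ and
$$\xi^*(k)=\mu\sum_j\operatorname{Re}\frac{e^{i\varphi_j(k)}}{B(x_j(k))}.$$

**Definition 2.** The loop has a *tuned start* with error $\theta_0\in E(\omega^0)$ if $\omega(k)=\omega^0$ and $\tilde\theta(k)=\theta_0$ for $k\le0$, $\hat\beta_0(0)\neq0$, and $\xi(k)=\xi^*(k)$ and $e(k+d)=0$ for $k<0$.

We always assume a tuned start. Let $\mathcal T_k$ be the transport along the polygon $\omega(0),\dots,\omega(k)$. Define
$$\rho^*=\min\{\|\theta\|:\ \omega\in\mathcal W,\ \theta\in E(\omega),\ B-S_\theta\text{ is not stable}\}.\tag{6}$$
Define $\rho^\infty$ in the same way, requiring instead that $S_\theta(0)=b_0$. Then $0<\rho^*\le\rho^\infty<\infty$.

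In this subsection $\delta\le\mu^4$ and $\sigma=\delta/\mu^3$, so that $\sigma\le\mu$. Implied constants depend only on the plant, $\mathcal W$, $\gamma$ and $\|\theta_0\|$. For a polynomial $Q$ of degree less than $M$ with bounded coefficients,
$$Q\xi^*(k)=\mu\sum_j\operatorname{Re}\frac{e^{i\varphi_j(k)}Q(x_j(k))}{B(x_j(k))}+O(\mu\delta).\tag{7}$$
Hence the regressor $\Phi^*(k)$ generated by $\xi^*$ lies within $O(\mu\delta)$ of $\Omega(\omega(k))$. A Vandermonde determinant and compactness give $c>0$ such that, for small $\delta$,
$$\sum_{l=1}^{p}\big(v^\top\Phi^*(k+l-d)\big)^2\ge c\mu^2\|v\|^2,\qquad v\in\Omega(\omega(k)).\tag{8}$$
Put $\eta=\xi-\xi^*$ and $w(k)=(I-\Pi(\omega(k)))\tilde\theta(k)$.

**Lemma 1.** *Let $K\ge1$ and let $K\mu$ be sufficiently small. Suppose that (4) is driven by a plant trajectory with*
$$|\eta(j)|\le K\mu\sigma,\qquad |S_{\tilde\theta(j)}\eta(j)|\le K\mu^2\sigma\qquad(j<k).\tag{9}$$
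*Then, for $0\le j\le k$,*
$$\|w(j)\|\le\sigma,\qquad \tilde\theta(j)-\tilde\theta(j-1)=O(\mu^2\sigma),\qquad \tilde\theta(j)-\mathcal T_j\theta_0=O(\sigma+jK\mu^2\sigma^2).$$

*Proof.* Since $\Phi=O(\mu)$, the increments of $\tilde\theta$ are $O(\mu^2)$. With (9), this gives
$$\varepsilon(j)=w(j-1)^\top\Phi^*(j-d)+O(K\mu^2\sigma).$$
As long as $\|w(j-1)\|\le\sigma$, we have $\varepsilon(j)=O(\mu\sigma)$, so the increment of $\tilde\theta$ is $O(\mu^2\sigma)$. The projector moves by $O(\delta)=O(\mu^3\sigma)$ per step. Therefore
$$w(j)=\big[I-a(j)\Phi^*(j-d)\Phi^*(j-d)^\top\big]w(j-1)+O(K\mu^3\sigma).$$
By (8), $\|w(j+p)\|\le(1-c'\mu^2)\|w(j)\|+O(K\mu^3\sigma)$ for some $c'>0$. Since $w(0)=0$, it follows that $w=O(K\mu\sigma)$. For small $K\mu$ this is less than $\sigma$, which closes the induction.

Write $\Pi_j=\Pi(\omega(j))$. We have $\Pi_j\Phi(j-d)=O(K\mu\sigma)$ and $\Pi_jw(j-1)=O(\delta\sigma)$. Thus
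$$\Pi_j\tilde\theta(j)=\Pi_j\Pi_{j-1}\tilde\theta(j-1)+O(K\mu^2\sigma^2).$$
On $E(\omega(j-1))$, the map $\Pi_j$ differs by $O(\delta^2)$ from transport along the next segment. Transport is isometric, so these errors add. ∎

**Theorem 1.** *If $\|\theta_0\|<\rho^*$, there are $\mu_0,C>0$ such that every $(\mu,\delta)$-reference with $\mu\le\mu_0$ and $\delta\le\mu^4$ gives*
$$|e(k)|\le C\delta/\mu^2,\qquad \|\tilde\theta(k)-\mathcal T_k\theta_0\|\le C(\delta/\mu^3+k\delta^2/\mu^4)\qquad(k\ge0).$$

*Proof.* We use a slow-adaptation argument in the manner of [13] and prove (9) by induction. Suppose it holds for $j<k$.

By Lemma 1, the $\chi_j$ with $j\le k$ lie within $O(\sigma)$ of the compact family of stable polynomials $B-S_\theta$, where $\theta\in E(\omega)$, $\omega\in\mathcal W$ and $\|\theta\|\le\|\theta_0\|$. They change by $O(\mu^2\sigma)$ per step. A linear system that varies sufficiently slowly within a compact set of stable systems is uniformly exponentially stable [14]. Hence the recursion with coefficients $\chi_j$ has $\ell^\infty$ gain $O(1)$.

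By (5) and (7), $\chi_j\eta(j)=S_{\tilde\theta(j)}\xi^*(j)+O(\delta)$. Define
$$\eta^\circ(j)=\mu\sum_l\operatorname{Re}\frac{e^{i\varphi_l(j)}S_{\tilde\theta(j)}(x_l(j))}{B(x_l(j))^2}.$$
The numbers $S_{\tilde\theta(j)}(x_l(j))$ are $O(\sigma)$ and change by $O(\mu^2\sigma)$ per step. Also $\chi_j(x_l(j))=B(x_l(j))+O(\sigma)$. Consequently,
$$\eta^\circ=O(\mu\sigma),\qquad S_{\tilde\theta(j)}\eta^\circ(j)=O(\mu^2\sigma),\qquad \chi_j\eta^\circ(j)=S_{\tilde\theta(j)}\xi^*(j)+O(\mu^2\sigma).$$
Both $\eta$ and $\eta^\circ$ vanish at negative times, so $\eta-\eta^\circ=O(\mu^2\sigma)$.

This proves the two bounds in (9) at time $k$, with constants independent of $K$. Choose $K$ larger than these constants, and then choose $\mu_0$ small. Finally, (5) gives $e=O(\mu\sigma)$. ∎

## III. The Switching Controller under Slow Frequency Changes

### A. Hybrid communication protocol

In [1], the application uses ET transmission while $|e(k)|\le e_{\rm th}$ and switches to TT otherwise. We start during an ET phase, with $d$ equal to the ET delay. Until the first switch, the hybrid system coincides with (1), (3), (4). It therefore switches if and only if the error of this fixed-delay loop exceeds $e_{\rm th}$.

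### B. Main result

We first determine when all rotations are available.

**Theorem 2.** *Let $\nu\ge2$ and $N\ge3$.*

*(a) If $N\ge9$ and $d+\min(n,m)\ge4$, then $\mathrm{Hol}=SO(N)$ if and only if $G$ is not centrosymmetric. In particular, $\mathrm{Hol}=SO(N)$ in this range whenever $n\ge1$ and $a_n^2+b_m^2\ne1$.*

*(b) For any fixed $n\ge1$, $m\ge0$ and $d\ge1$, $\mathrm{Hol}=SO(N)$ for all plants outside a proper algebraic subset of the coefficient space.*

The frequency bands may be arbitrarily narrow. The main result is the following.

**Theorem 3.** *Let $N\ge3$ and $\mathrm{Hol}=SO(N)$.*

*(i) If $\|\theta_0\|<\rho^*$, then for every $e_{\rm th}>0$, all small $\mu$, and all sufficiently small $\delta$, no $(\mu,\delta)$-reference causes a switch.*

*(ii) If $\|\theta_0\|>\rho^*$, there are $h,\mu_0>0$ with the following property. For every $0<\mu\le\mu_0$ and every $\delta>0$, some $(\mu,\delta)$-reference gives $\sup_k|e(k)|>h$ in the fixed-delay loop. It forces a switch if $e_{\rm th}\le h$.*

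*(iii) If $\|\theta_0\|\ge\rho^\infty$, the conclusion of (ii) holds for every $h>0$.*

Qualitatively, slow changes rotate the hidden error and barely shorten it. By Theorem 2, a suitable frequency path turns it toward any direction. Above $\rho^*$, one of these directions gives an unstable controller, and a small change in the reference then produces a burst.

Part (i) follows from Theorem 1. The rest of the proof has four stages.

- **Stage 1** computes the curvature and the possible symmetries.
- **Stage 2** proves Theorem 2(a).
- **Stage 3** proves Theorem 2(b).
- **Stage 4** constructs the burst.

We use two standard facts [15, Ch. II, Theorems 8.1 and 10.8]. The holonomy algebra $\mathfrak h$ is spanned by the curvature operators transported to the base point. For an analytic connection on a connected base, it is also generated by the curvature and its covariant derivatives at that point. We may therefore compute $\mathfrak h$ on any connected analytic extension of the base. Write $\mathfrak g=\mathfrak h\otimes\mathbb C$.

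#### Stage 1: Curvature and symmetries

Put $t=x+1/x$. After multiplication by $x^{-\lfloor(M-1)/2\rfloor}$, each polynomial of degree less than $M$ is uniquely of the form $f_1(t)+xf_2(t)$, with
$$\deg f_1<\lceil M/2\rceil,\qquad \deg f_2<\lfloor M/2\rfloor .$$
Let $V_M$ be this space of vector polynomials $f=(f_1,f_2)^\top$. With $c_j=2\cos\omega_j$ and $R=\prod_j(t-c_j)$, we have $E(\omega)=RV_N$. We now let $c$ range over all of $\mathbb R^\nu$, and represent $Rf$ by $f\in V_N$.

**Step 1-1.** *The algebra $\mathfrak h$ is nonzero and is spanned by operators of rank at most four.*

*Proof.* Let $R_j=R/(t-c_j)$. There is a unique $2\times2$ matrix $\Lambda_j(t)$ with columns in $V_{N+2}$ such that $\Lambda_j(c_j)=I$ and the columns of $R_j\Lambda_j$ are orthogonal to $RV_N$. It depends analytically on $c$.

The component of $R_jf$ orthogonal to $RV_N$ is $R_j\Lambda_jf(c_j)$. Writing $\partial_j=\partial/\partial c_j$, transport in the direction $c_j$ is therefore
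$$(t-c_j)\,\partial_jf=f-\Lambda_jf(c_j).\tag{10}$$
By the Gauss equation, the curvature $F_{ij}$ corresponds, up to sign, to the form
$$f(c_i)^\top\Gamma_{ij}\,g(c_j)-g(c_i)^\top\Gamma_{ij}\,f(c_j),\tag{11}$$
where $\Gamma_{ij}$ contains the inner products between the columns of $R_i\Lambda_i$ and those of $R_j\Lambda_j$. Its rank is at most four.

At $c_i=c_j$, the matrix $\Gamma_{ij}$ is positive definite. It is thus invertible on a dense open set. Taking $f=(t-c_1,0)^\top$ in (11) shows that $F_{12}\ne0$. ∎

Call a map $X:V_M\to V_M$ a *symmetry* if it is multiplication by a polynomial matrix $X(t)$ and its adjoint satisfies $X^*=\pm X$.

The first column of $G$ is the coefficient vector of $A$. Its last column is that of
$$A_\infty=b_mx^{d+n-1}B+a_nx^{m+d-1}A,$$
where for $n=0$ the first term is omitted and $a_0=1$.

**Step 1-2.** *If $x^3$ divides $JA$ and $A_\infty$, and $G$ is not centrosymmetric, then every symmetry is scalar.*

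*Proof.* Every $\mathbb R(t)$-linear map of $\mathbb R(x)$ has the form $XS=v_1S+v_2JS$, with $v_1,v_2\in\mathbb R(x)$. For $0\le i\le M-2$,
$$(1-x^2)x^iv_1=X(x^i)-xX(x^{i+1})$$
is a polynomial of degree at most $M$. Taking $i=0$ and $i=M-2$ shows that $p_1=(1-x^2)v_1$ is a polynomial of degree at most two. Applying this to $XJ$ gives the same conclusion for $p_2=(1-x^2)v_2$.

Consequently $X$ preserves the polynomials whose first and last coefficients vanish. Since $X^*=\pm X$, it also preserves their orthogonal complement, which is spanned by $A$ and $A_\infty$. Hence, for some scalars $\lambda,\lambda'$,
$$p_1A+p_2JA=(1-x^2)(\lambda A+\lambda'A_\infty).$$
Reducing modulo $x^3$ and using $A(0)=1$ gives $p_1=\lambda(1-x^2)$. Then $1-x^2$ must divide $p_2$, so $X=\lambda I+\lambda''J$.

This map has real eigenvalues, so it is not a nonzero skew map. If it is symmetric and $\lambda''\ne0$, then $J$ is an isometry, contrary to the hypothesis. ∎

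#### Stage 2: The exact criterion

**Step 2-1.** *If $N\ge6$ and all symmetries are scalar, then only scalars commute with $\mathfrak h$.*

*Proof.* The commutant is closed under adjoints, so it suffices to consider an element $T$ with $T^*=\pm T$. Extend $T$ to a parallel analytic field on $\mathbb R^\nu$.

For generic $c$, formula (11) shows that $\ker F_{12}=\{f:f(c_1)=f(c_2)=0\}$. Since $T$ preserves this kernel, there are matrices $X,Y$ depending on $c$ such that
$$(Tf)(c_1)=Xf(c_1)+Yf(c_2).\tag{12}$$
Differentiate in $c_2$ with $f$, and hence $Tf$, parallel. By (10),
$$(c_1-c_2)\,\partial_2[f(c_1)]=f(c_1)-\Lambda_2(c_1)f(c_2),\tag{13}$$
$$\partial_2[f(c_2)]=2f'(c_2)-\Lambda_2'(c_2)f(c_2).$$
The vectors $f(c_1)$, $f(c_2)$ and $f'(c_2)$ can be prescribed independently because $N\ge6$. The only term containing $f'(c_2)$ in the derivative of (12) is $2Yf'(c_2)$. Thus $Y=0$, and the same holds with the indices exchanged. Comparing the coefficients of $f(c_1)$ then gives $\partial_2X=0$.

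Repeat this for every pair of indices and use continuity. We obtain $(Tf)(c_j)=X_j(c_j)f(c_j)$, with $X_j$ analytic on $\mathbb R$. Setting $c_i=c_j$ shows that all the $X_j$ are the same function $X(t)$.

Put $H(t)=(Tf)(t)-X(t)f(t)$. For parallel $f$, equation (10) gives
$$(t-c_j)\,\partial_jH=H-Z_j(t)f(c_j),\qquad Z_j=\Lambda_jX(c_j)-X(t)\Lambda_j .\tag{14}$$
Suppose that, for all $c$ and $f$, the function $H$ vanishes to order at least $l\ge1$ at every $c_j$. Let $H_l$ be its coefficient of $(t-c_1)^l$.

Equation (14) with $j=1$ shows that $(l+1)H_l$ is the corresponding coefficient of $Z_1f(c_1)$. Hence $H_l=\kappa(c)f(c_1)$ for an analytic matrix $\kappa$. Equation (14) with $j=2$, together with (13), shows that $(c_1-c_2)(\partial_2\kappa)f(c_1)$ is a linear function of $f(c_2)$ alone. Therefore $\partial_2\kappa=0$.

As $c_2\to c_1$, two zeros of order $l$ merge into one of order at least $2l>l$. So $\kappa=0$. The same argument applies at each $c_j$, and induction gives $H\equiv0$.

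Thus $T$ is multiplication by $X(t)$, which is polynomial because $V_N$ contains the constants. Multiplication by $X$ preserves each $RV_N$ and their span $V_M$. By (14), $Z_j=0$. Hence, for distinct $c_j$, it also preserves $(RV_N)^\perp$, which is spanned by the columns of the $R_j\Lambda_j$.

It follows that $X^*=\pm X$ on each such $RV_N$, and therefore on $V_M$. So $X$ is a symmetry, and $T$ is scalar. ∎

**Step 2-2.** *Let $N\ge9$. If $\mathfrak h\subset\mathfrak{so}(N)$ is spanned by operators of rank at most four and commutes only with scalars, then $\mathfrak h=\mathfrak{so}(N)$.*

*Proof.* The algebra $\mathfrak g$ is semisimple and acts irreducibly on $\mathbb C^N$.

Suppose it is not simple. Then $\mathbb C^N=U_1\otimes U_2$, with self-dual factors and $2\le\dim U_1\le\dim U_2$. Some spanning element $Z=Z_1\otimes I+I\otimes Z_2$ has $Z_1\ne0$. The spectrum of $Z_1$ is symmetric about zero. So each eigenvalue of $Z_2$ contributes at least one nonzero eigenvalue of $Z$, and at least two if $\dim U_1\ge3$. The rank bound forces $\dim U_1=2$ and $\dim U_2\le4$, contrary to $N\ge9$.

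Thus $\mathfrak g$ is simple, say of rank $\ell$ with Weyl group $W$. Conjugate a nonzero spanning element $Z$ into a Cartan subalgebra, and regard it as a vector in the Euclidean space of weights. Group the nonzero weights into classes $O=W\lambda\cup(-W\lambda)$. Since $W$ acts irreducibly,
$$\sum_{\lambda'\in O}(\lambda',Z)\lambda'=\frac{|O|\,\|\lambda\|^2}{\ell}\,Z .\tag{15}$$
Hence $Z$ is nonorthogonal to at least one pair $\pm\lambda$ in each class. By the rank bound, there are at most two such pairs in all, counted with multiplicity.

If a class has just one such pair, (15) makes that pair parallel to $Z$. The class is then $\{\pm e_1,\dots,\pm e_\ell\}$ for an orthogonal basis $e_i$. If it has two such pairs, (15) and the Cauchy–Schwarz inequality give $|O|<4\ell$.

If there are two classes, they must be $\{\pm e_i\}$ and $\{\pm\kappa e_i\}$ with $0<\kappa<1$. For $\ell=1$ this gives $N\le5$. For $\ell\ge2$, some reflection in $W$ takes an $e_i$ to $\pm e_j$ with $j\neq i$. There is no weight strictly between these two points, so their difference is a root. Its coroot takes the noninteger value $\kappa$ on $\kappa e_i$, which is impossible.

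There is therefore one class, with fewer than $4\ell$ elements. The highest weight is then minuscule or the highest short root. By the tables of root systems [16], the self-dual representations of these kinds with fewer than $4\ell$ nonzero weights are:

- the vector representations of types $B_\ell$ and $D_\ell$;
- the defining representation of type $C_\ell$, which is symplectic;
- some representations of dimension at most eight.

Only the first case is possible here. ∎

If $d+\min(n,m)\ge4$, then $x^3$ divides $JA$ and $A_\infty$. Steps 1-1 to 2-2 thus prove sufficiency in Theorem 2(a).

Conversely, suppose that $G$ is centrosymmetric. Then $J$ is an isometry that preserves every $E(\omega)$ and is not scalar there. It commutes with transport, so $\mathrm{Hol}\ne SO(N)$.

For $n\ge1$, the first and last diagonal entries of $G$ are $1$ and $a_n^2+b_m^2$. This gives the last assertion of (a).

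#### Stage 3: Almost every plant

Extend the inner product bilinearly, and let $R$ be any complex polynomial in $t$ of degree at most $\nu$. Let $\mathcal G_R$ be the matrix of $\langle Rf,Rg\rangle$ on $V=V_N\otimes\mathbb C$. Put $\Delta(R)=\det\mathcal G_R$, a homogeneous polynomial of degree $2N$.

Transport extends holomorphically to $\{\Delta\ne0\}$. Its holonomy algebra at the real base point $R^0$ is $\mathfrak g$, and transport around any loop normalizes $\mathfrak g$. In Steps 3-1 and 3-2, assume that $\Delta$ is square-free and that all symmetries are scalar.

On a generic line $R^0+sR^1$, the polynomial $\Delta$ has $2N$ simple zeros, and $\Delta(R^1)\neq 0$. Transport along the line is given by $f'=-\mathcal G^{-1}\mathcal Hf$, where $\mathcal H$ is the matrix of the form $\langle R^1f,Rg\rangle$ and $\mathcal H+\mathcal H^\top=\mathcal G'$.

At a zero $s_0$, the matrix $\mathcal G^{-1}\mathcal H$ has a simple pole. Its residue $L$ has rank one and trace $1/2$. Since its eigenvalues do not differ by a nonzero integer, there is a fundamental matrix
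$$U(s)(s-s_0)^{-L},\tag{16}$$
with $U$ holomorphic and invertible at $s_0$ [17, Ch. 4]. The monodromy is thus an orthogonal reflection. Let $\mathcal M$ be the group generated by these reflections, over all generic lines.

**Step 3-1.** *A real subspace invariant under $\mathfrak g$ and $\mathcal M$ is $0$ or $V$.*

*Proof.* Its orthogonal projector $T$ extends to a parallel field near $R^0$, and to a single-valued field on each generic line. In the frame (16), it commutes with $e^{2\pi iL}=I-4L$, and hence with $L$. It is therefore holomorphic at $s_0$.

It is also holomorphic at infinity, because rescaling $R$ changes transport only by a scalar. So $T$ is constant on each generic line, and hence near $R^0$.

A constant parallel projector commutes with the connection matrices. This says that
$$\langle R'Tf,Rg\rangle=\langle R'f,RTg\rangle$$
for all $R,R',f,g$. The formula $X(Rf)=RTf$ consequently defines a symmetric map on $V_M$. It commutes with multiplication by $t$ on $V_{M-2}$, so it is multiplication by a polynomial matrix. It is a symmetry, and $T$ is scalar. ∎

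**Step 3-2.** *We have $\mathfrak g=\mathfrak{so}(V)$.*

*Proof.* We adapt the reflection argument used for monodromy groups in [18]. Let $\tau$ be one of the reflections, with unit normal $v$. Write $(z\wedge v)f=z\langle v,f\rangle-v\langle z,f\rangle$, using the inner product at $R^0$.

If $\mathfrak gv=0$, the common kernel of $\mathfrak g$ is nonzero, real and $\mathcal M$-invariant. Step 3-1 would give $\mathfrak g=0$, contrary to Step 1-1. Hence $Y=\mathbb Cv\oplus\mathfrak gv$ has dimension at least two.

For $Z\in\mathfrak g$, we have $Z-\tau Z\tau=2(Zv)\wedge v$. So $\mathfrak g$ contains $z\wedge v$ for every $z\in\mathfrak gv$. The remainder $Z-(Zv)\wedge v$ kills $v$, and therefore preserves $\mathfrak gv$. Thus $Y$ is $\mathfrak g$-invariant.

By complete reducibility, the radical of $Y$ has an invariant complement $Y'$ in $Y$. Let $v'$ be the component of $v$ in $Y'$. For $z$ in the radical, $z=(z\wedge v)v'\in Y'$, so $z=0$. Hence $Y$ is nondegenerate, and the elements $z\wedge v$ generate $\mathfrak{so}(Y)\subset\mathfrak g$.

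Call a subspace a *block* if it is invariant, nondegenerate, of dimension at least two, and its orthogonal algebra lies in $\mathfrak g$. Two blocks are equal or orthogonal. Indeed, the projector onto one is symmetric and commutes with the orthogonal algebra of the other, so it is scalar there.

Complex conjugation and $\mathcal M$ permute the blocks. The conjugate of $Y$ is not orthogonal to $Y$. A reflection fixes a nonzero vector of $Y$, so it cannot take $Y$ to an orthogonal block either. Thus $Y$ is real and $\mathcal M$-invariant, and Step 3-1 gives $Y=V$. ∎

**Step 3-3.** *For $n\ge1$, both hypotheses of this stage hold outside a proper algebraic set.*

*Proof.* The first follows if $\Delta(t-c)$ has $2N$ distinct zeros in $c$, which is a discriminant condition. The second is a rank condition on the linear equations $XG=\pm GX^\top$. It suffices to satisfy each at one coefficient vector with invertible $\mathcal S$. That vector need not satisfy Assumption 1.

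For the first, take $A=1$ and $B=x^m$, so that $G=I$. Put $l=N+2$ and $c=2\cos\omega$, with complex $\omega$ and $c\ne\pm2$. The complement of $(t-c)V_N$ in $V_l$ is spanned by the two sequences $e^{\pm ik\omega}$. It is degenerate exactly when
$$(\sin l\omega/\sin\omega)^2=l^2 .$$
This is an equation of degree $2N+2$ in $c$, with simple roots at $\pm2$. At any other multiple root we would have $\sin l\omega=\pm l\sin\omega$ and $\cos l\omega=\pm\cos\omega$. These force $\sin\omega=0$, a contradiction. Hence $\Delta(t-c)$ has $2N$ distinct zeros.

For the second, take $A=1$ and $B=2x^m$. Then $G=\operatorname{diag}(1,\dots,1,4,\dots,4)$ is not centrosymmetric, $JA=x^{M-1}$, and $A_\infty=4x^{M-1}$. Step 1-2 applies. ∎

This completes the proof of Theorem 2.

#### Stage 4: The burst

**Step 4-1.** *If $\|\theta_0\|>\rho^*$, there are $\omega^1\in\mathcal W$ and $\theta_1\in E(\omega^1)$ with $\|\theta_1\|=\|\theta_0\|$ such that $\bar\chi=B-S_{\theta_1}$ has a zero in $|x|<1$ and $\bar\chi(0)\ne0$.*

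*Proof.* Take a minimizer in (6), with frequency vector $\omega^1$ and a zero $x_0$ in $|x|\le1$. Since $B(x_0)\ne0$, the point $x_0$ is none of the $e^{\pm i\omega^1_j}$. Evaluation at $x_0$ therefore maps $E(\omega^1)$ onto $\mathbb R$ or $\mathbb C$, according as $x_0$ is real or not.

We can thus move $x_0$ into the open disc, keeping it real if it was real, while retaining a solution of $S_\theta(x_0)=B(x_0)$ with $\|\theta\|<\|\theta_0\|$. The solutions form an affine space of dimension at least $N-2\ge1$, so one has norm $\|\theta_0\|$. A small perturbation on that sphere ensures $\bar\chi(0)\ne0$ and keeps a zero in the open disc. ∎

For part (iii), choose instead $\theta_1$ with $\|\theta_1\|=\|\theta_0\|$ and $\bar\chi(0)=0$. This is possible when $\|\theta_0\|\ge\rho^\infty$.

**Step 4-2.** *For small $\mu$ and any $\delta>0$, some $(\mu,\delta/2)$-reference gives $\xi=\xi^*$ and $|e|\le\delta/2$, and keeps $\tilde\theta(k)$ arbitrarily close to $\theta_1$ from some time $k_1$ on.*

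*Proof.* Since $\mathrm{Hol}=SO(N)$, some path from $\omega^0$ to $\omega^1$ transports $\theta_0$ to $\theta_1$. Traverse it in $O(1/\delta')$ steps of length at most $\delta'$, and then hold the frequencies fixed.

As in the counterexamples of [4], we prescribe the signals first and choose the exogenous input afterwards. Drive (4) with $\xi=\xi^*$, and define
$$r(k+d)=\hat\theta(k)^\top\Phi^*(k).$$
Since $\hat\beta_0(k)\ne0$, the closed loop with this reference reproduces these signals exactly.

Lemma 1 applies with $\eta=0$ and $\delta'$ in place of $\delta$. Together with (7), it shows that both $e(k+d)$ and $r(k+d)-\mu\sum_j\cos\varphi_j(k)$ are $O(\delta'/\mu^2)$. It also shows that $\tilde\theta$ at the end of the path tends to $\theta_1$ as $\delta'\to0$.

After another $M+d$ steps, the regressors in (4) lie exactly in $\Omega(\omega^1)$. From then on $\Pi(\omega^1)\tilde\theta$ is constant, and $\|w\|\le\delta'/\mu^3$. Take $\delta'$ sufficiently small. ∎

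**Step 4-3.** *Adding $\delta/2$ to $r(k_1+d)$ produces the burst.*

*Proof.* The new signal is a $(\mu,\delta)$-reference. The change alters $\xi(k_1)$ by $\delta/(2\hat\beta_0(k_1))$, and $y(k_1+d)$ by $b_0$ times that amount. In case (iii), $\hat\beta_0(k_1)\to0$ as $\delta'\to0$. This proves (iii).

For (ii), we may assume that $\delta$ is small. Let $\zeta$ and $\vartheta$ be the resulting changes in $\xi$ and $\tilde\theta$, and put
$$z(k)=(\zeta(k),\dots,\zeta(k-M-d+1),\vartheta(k)).$$
While $z$ is small, both estimates have $\hat\beta_0$ bounded away from zero, and $a(k)=1$. For $k>k_1$, equations (4) and (5) give
$$\vartheta(k)-\vartheta(k-1)=O\big((\mu+\|z(k-1)\|)\|z(k-1)\|\big),$$
$$\chi_k\zeta(k)=S_{\vartheta(k)}(\xi^*+\zeta)(k),$$
where $\chi_k$ belongs to the unperturbed trajectory. Hence, for any fixed $\iota>0$, we can choose $h_1$, $\mu_0$ and then $\delta'$ so small that
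$$\|z(k)-\mathcal Az(k-1)\|\le\iota\|z(k-1)\|\quad\text{whenever }\|z(k-1)\|\le h_1.\tag{17}$$
Here $\mathcal A$ is block diagonal. Its first block is the companion matrix of $\bar\chi$, padded with delays, and its second block is the identity.

Split $z=z_u+z_c$ according to the eigenvalues of $\mathcal A$ outside the closed unit disc and those in it. Choose a norm and $\lambda>0$ such that
$$|\mathcal Az_u|\ge(1+2\lambda)|z_u|,\qquad |\mathcal Az_c|\le(1+\lambda)|z_c|.$$
The vector $z(k_1)$ is a nonzero multiple of the first basis vector. That vector is cyclic for the companion block, so it has a nonzero unstable component. Thus $z(k_1)$ lies in a cone $|z_c|\le\kappa|z_u|$, with $\kappa\geq1$ depending only on $\bar\chi$.

For small $\iota$, (17) preserves this cone and expands $|z_u|$ by at least $1+\lambda$ per step. Hence $\|z\|$ exceeds $h_1$ at some time, and $z$ is still in the cone at the first such time. Since $z_u$ depends only on the $\zeta$ coordinates, $\sup|\zeta|\ge c_1h_1$, with $c_1>0$ independent of $\mu$ and $\delta$.

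Finally, $B$ is stable and $\zeta$ vanishes before $k_1$, so $\sup|B\zeta|\ge c_2h_1$ for another such constant $c_2$. The change in $y(k+d)$ is $B\zeta(k)$. Therefore $\sup|e|\ge c_2h_1-\delta$. Take $h=c_2h_1/2$. ∎

This completes the proof of Theorem 3.

### C. Comments on the main result

The estimates covered by Theorem 3(ii) include some that are both tuned and stabilizing. To see this, consider the sphere of radius $\rho^*$ in $E(\omega^0)$. A nonstabilizing point on it has its offending zero $x_0$ on the unit circle, since otherwise it could be shortened. It must also be the unique least-norm solution of $S_\theta(x_0)=B(x_0)$. Such points form a semialgebraic set of dimension at most one, whereas the sphere has dimension at least two. Stability is an open property, so stabilizing points exist beyond the sphere.

The radius reflects the delay of the bus. The Cauchy–Schwarz inequality at $x_0$ gives
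$$\rho^*\ge\min_{|x|=1}\frac{|B(x)|}{\sqrt{n|B(x)|^2+(m+d)|A(x)|^2}} .$$
If $A(1)\ne0$ and $d>p$, take $\alpha=0$ and
$$\beta=\lambda(1+x+\dots+x^{d-p-1})\prod_j(1-2x\cos\omega_j+x^2).$$
Then $S_\theta(1)=B(1)$ for some $\lambda=O(1/d)$, and $\|\theta\|=O(d^{-1/2})$. For such a plant and fixed bands, $\rho^*$ is therefore of exact order $d^{-1/2}$.

Some restriction on the tones and the plant is necessary in Theorem 2. With one tone, transport depends only on the endpoints, and the holonomy is trivial. For a plant without poles, $G=I$, and transport separately preserves the norms of the symmetric and antisymmetric parts of the error.

Our references satisfy the constant-order hypothesis of [1] only up to errors of size $O(\delta)$ on windows of fixed length. Theorem 3 thus concerns the robustness of the fixed-subspace argument in [1], and does not contradict its boundedness statement.

The reference in Stage 4 is tailored to the plant and to the initial estimate. We make no claim about typical references, large amplitudes, or the general boundary case $\|\theta_0\|=\rho^*$.

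## IV. Summary

We studied an undisturbed adaptive tracking loop whose reference consists of weak tones with slowly moving frequencies. Below the radius $\rho^*$, the hidden parameter error follows parallel transport, and sufficiently slow references never take the loop out of the ET mode. Under the conditions of Theorem 2, closed frequency paths produce every rotation of that error. The radius is then sharp: above it, an arbitrarily slow and weak reference causes a burst of fixed size, and from $\rho^\infty$ on such a reference can force a TT switch at any threshold.
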